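# On the Finite-time Convergence of Normalized Steepest Descent in Wasserstein Space via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an elementary and self-contained proof of the theorem of Wu, Liu, Suzuki and Cevher that normalized steepest descent minimizes an entropy-regularized mean-field objective in finite time. The assumptions, the arbitrary norm and the constants are unchanged. The existing proof relies on the chain rule in Wasserstein space and on the entropy sandwich lemma. We replace both by one fact, that a convex functional lies above its tangents. Comparing the current measure with the minimizer bounds the optimality gap, and comparing it with the measure at a nearby time gives the energy dissipation. No displacement convexity, optimal transport map or Wasserstein subdifferential is needed.

## 1. Introduction

Optimizers that take steps of fixed length in a chosen norm, such as Muon [12] and Scion [15], are now widely used to train neural networks. For a wide two-layer network, they can be studied through the distribution of the neurons. Training then becomes the problem

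$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathscr F(\mu):=F(\mu)+\lambda\,\mathrm{Ent}(\mu),\qquad \lambda>0. \tag{1}$$

The unnormalized gradient flow of Eq. (1) is the mean-field Langevin dynamics (MFLD), which converges linearly under a log-Sobolev inequality [7, 14]. The main theorem of Wu et al. [18, Thm. 4] states that the normalized flow attains the minimum in finite time. Sec. A discusses further related work.

However, the proof in [18] is short because it imports two results. One is the entropy sandwich lemma. The other, much deeper, is the chain rule for $\mathscr F$ in Wasserstein space. Its standard proof [7, Lemma 2.2] uses displacement convexity and the subdifferential calculus of [2]. Classical differentiation is no substitute, because the normalized velocity field is in general discontinuous. We are led to ask:

*Does finite-time convergence follow from ordinary convexity, without calculus in Wasserstein space?*

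In this work, we show that it does. The reason lies in the linear minimization oracle (LMO) that defines the flow.

**Definition 1 (LMO)** *For a norm $\|\cdot\|$ on $\mathbb R^d$ and $g\in\mathbb R^d$, we write $\mathrm{lmo}(g;0)$ for any minimizer of $y\mapsto\langle g,y\rangle$ over the unit ball. By the definition of the dual norm,*

$$\|\mathrm{lmo}(g;0)\|\le 1,\qquad \langle g,\mathrm{lmo}(g;0)\rangle=-\|g\|_*. \tag{2}$$

The argument in [18] uses only the equality in Eq. (2). We also use the inequality, which says that mass moves at speed at most one. After convolution with $e^{-\|x\|/\varepsilon}$, the logarithm of such a density is Lipschitz in both space and time. This is enough regularity for convexity to take the place of the chain rule.

## 2. Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The space $\mathcal P_2(\mathbb R^d)$ of probability measures with finite second moment carries the Wasserstein distance $W_2$ built from $\|\cdot\|$. A measure and its density share the same symbol. We write $\mathrm{Ent}(\mu)=\int\mu\log\mu\,\mathrm dx$, with value $+\infty$ if there is no density, and $H(\mu|\nu)=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\,\mathrm d\mu$.

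As in [18], the functional $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ has a first variation $\frac{\delta F}{\delta\mu}(\mu)\in C^1(\mathbb R^d)$. It is determined up to an additive constant by

$$\lim_{\theta\downarrow0}\frac{F((1-\theta)\mu+\theta\sigma)-F(\mu)}{\theta}=\int\frac{\delta F}{\delta\mu}(\mu)\,\mathrm d(\sigma-\mu),\qquad \sigma\in\mathcal P_2(\mathbb R^d).$$

Given a curve $(\mu_t)_{t\ge0}$ and a minimizer $\mu^\star$ of $\mathscr F$, we set

$$V_t:=\frac{\delta F}{\delta\mu}(\mu_t),\qquad g_t:=\nabla V_t+\lambda\nabla\log\mu_t,$$

$$D(t):=\int\|g_t\|_*\,\mathrm d\mu_t,\qquad \mathcal E(t):=\mathscr F(\mu_t)-\mathscr F(\mu^\star).$$

Here $\nabla\log\mu_t:=\nabla\mu_t/\mu_t$ on $\{\mu_t>0\}$, where $\nabla\mu_t$ is the weak gradient.

## 3. LMO gradient flow

In this section, we state the convergence theorem for the flow

$$\partial_t\mu_t+\nabla\cdot(\mu_tw_t)=0,\qquad w_t=\mathrm{lmo}(g_t;0). \tag{3}$$

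This is Eq. (3) of [18], with $w_t=-v_t$. The following four assumptions are those of [18].

**Assumption 1 (Convexity)** *$F$ is convex, and the minimum of $\mathscr F$ is attained at some $\mu^\star$.*

**Assumption 2 (Smoothness)** *For some $L>0$, all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and all $x,x'\in\mathbb R^d$,*

$$\Big\|\nabla\frac{\delta F}{\delta\mu}(\mu)(x)-\nabla\frac{\delta F}{\delta\mu}(\nu)(x')\Big\|_*\le\frac L2\big(W_2(\mu,\nu)+\|x-x'\|\big).$$

**Assumption 3 (Generalized log-Sobolev inequality)** *For some $\zeta>0$, each Gibbs probability measure $\nu_t\propto e^{-V_t/\lambda}$ satisfies*

$$H(\sigma|\nu_t)\le\frac1{2\zeta}\int\Big\|\nabla\log\frac{\mathrm d\sigma}{\mathrm d\nu_t}\Big\|_*^2\,\mathrm d\sigma\qquad\text{for all probability measures }\sigma\ll\nu_t.$$

**Assumption 4 (Non-degeneracy)** *For some $\kappa\in(0,1]$, the trajectory satisfies $D(t)\ge\kappa\big(\int\|g_t\|_*^2\,\mathrm d\mu_t\big)^{1/2}$.*

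Wu et al. leave the notion of solution implicit. We use the usual weak one.

**Definition 2 (Solution)** *A solution of Eq. (3) is a $W_2$-continuous curve of densities $(\mu_t)_{t\ge0}$ together with a Borel field $w_t(x)$ in the unit ball. For a.e. $t$, the density $\mu_t$ is weakly differentiable and $w_t=\mathrm{lmo}(g_t;0)$ holds $\mu_t$-a.e. The dissipation $D$ is integrable on bounded time intervals, and*

$$\int\varphi\,\mathrm d(\mu_t-\mu_s)=\int_s^t\!\!\int\langle\nabla\varphi,w_r\rangle\,\mathrm d\mu_r\,\mathrm dr\qquad\text{for all }s,t\ge0,\ \varphi\in C_c^\infty(\mathbb R^d). \tag{4}$$

**Remark 3** *The integrability of $D$ excludes no curve to which the argument of [18] applies. That argument starts from $\mathcal E'=-D$ and integrates in time, and it has content only if $\mathcal E(0)<\infty$. Since $\mathcal E\ge0$, this already forces $\int_0^TD\,\mathrm dt\le\mathcal E(0)$. The chain rule in [7, Lemma 2.2] asks for more, namely that $\int\|\nabla\log\mu_t\|_*^2\,\mathrm d\mu_t$ be integrable in time.*

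We can now state the theorem. Its complete proof is given in Sec. B.

**Theorem 4 (Wu et al. [18])** *Under Asm. 1 to 4, every solution of Eq. (3) satisfies, for all $t\ge0$,*

$$\mathscr F(\mu_t)-\mathscr F(\mu^\star)\le\Big[\max\Big\{\sqrt{\mathscr F(\mu_0)-\mathscr F(\mu^\star)}-\frac\kappa2\sqrt{2\zeta\lambda}\;t,\ 0\Big\}\Big]^2.$$

*Hence $\mathscr F(\mu_t)=\mathscr F(\mu^\star)$ as soon as $t\ge t^\star:=\frac{\sqrt2}{\kappa\sqrt{\zeta\lambda}}\sqrt{\mathscr F(\mu_0)-\mathscr F(\mu^\star)}$.*

**Remark 5** *The bound can be an equality. Take the $\ell_2$ norm and $F(\mu)=\frac12\int\|x\|^2\,\mathrm d\mu$. Then $\nu_t=\mu^\star=\mathcal N(0,\lambda I_d)$, which satisfies Asm 3 with $\zeta=1/\lambda$ [11]. For $m_0\ne0$, put $m_t=\max\{1-t/\|m_0\|,0\}\,m_0$. The curve $\mu_t=\mathcal N(m_t,\lambda I_d)$ has $g_t\equiv m_t$, so it solves Eq. (3) with $\kappa=1$. Both sides of the bound equal $\frac12\|m_t\|^2$.*

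## 4. Conclusion

This paper proves finite-time convergence of the LMO Wasserstein flow from two tangent inequalities and one convolution. The proof covers every norm and every measurable choice of the oracle, and the densities need not be smooth, bounded or positive. As in [18], we take the solution and Asm 4 as given. Constructing solutions that satisfy Asm 4 for concrete networks is a natural next question.

## Contents of the Appendix

- Sec. A compares our argument with earlier ones and credits the ideas that it borrows.
- Sec. B proves Thm. 4.

## Appendix A. Further detail on related work

### A.1. Steepest descent

Finite-time convergence of normalized and signed gradient flows in $\mathbb R^d$ goes back to Cortés [8]. Leplat et al. [13] treat general norms under a Polyak–Łojasiewicz inequality. On spaces of measures, Weigand et al. [17] describe normalized flows of potential energies as $\infty$-curves of maximal slope, and Peyré [16] studies a spectral normalization modeled on Muon. The entropy-regularized statement, Thm. 4, is due to Wu et al. [18], and theirs is the only earlier proof that we know.

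### A.2. Wasserstein gradient flows & MFLD

The proof in [18] adapts the analysis of MFLD by Chizat [7] and Nitanda et al. [14], and it invokes the Wasserstein chain rule without proof. In [7, Lemma 2.2], that rule is deduced from four results:

1. the displacement convexity of the entropy;
2. the identification of its Wasserstein subdifferential;
3. the displacement semiconvexity and the subdifferential of $F$;
4. the general chain rule of [2] for displacement semiconvex functionals.

Our proof uses none of them.

Direct proofs of the chain rule for the entropy are known in other settings. Caillet and Santambrogio [4] give one on bounded convex domains, with the score in $L^q$ for some $q>1$. Casteras et al. [6] work on compact manifolds. They regularize in both space and time, and control the Fisher information and the kinetic action in the limit. With bounded speed, one spatial convolution and dominated convergence suffice. We treat $F$ and the entropy together, and we never differentiate the entropy under the integral sign.

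The simplification is therefore in the complete argument. The printed proof in [18] takes fewer lines than Sec. B, because it quotes the results that Sec. B replaces.

Several ingredients of our proof are borrowed:

- The entropy smoothed by an exponential kernel, its first variation and the spatial bound in Step 1 come from work of Carrillo et al. [5] on the Landau equation.
- Using a tangent inequality at both ends of a time interval, as in Step 2, is a classical device for convex evolution equations [1, 3].
- Passing to the limit in the entropy by Jensen's inequality and lower semicontinuity, as in Step 3, is standard.
- Step 4 is not new. Its first inequality is the upper half of the entropy sandwich, derived as in [7, Lemma 3.4] (see also [14, Prop. 1]). The rest of that step follows [18].

Our contribution is to observe that the speed limit makes the smoothed log-density uniformly Lipschitz in time, and that this reduces the whole theorem to these elementary ingredients.

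## Appendix B. Proof for the LMO gradient flow

### B.1. Auxiliary facts

**Tangent inequalities.** Let $\sigma\in\mathcal P_2(\mathbb R^d)$, and let $p>0$ and $q$ be probability densities with $q\log p$ integrable. Then

$$F(\mu_t)-F(\sigma)\le\int V_t\,\mathrm d(\mu_t-\sigma),\qquad\qquad \mathrm{Ent}(q)\ge\int q\log p\,\mathrm dx. \tag{5}$$

For the first, divide $F((1-\theta)\mu_t+\theta\sigma)-F(\mu_t)\le\theta\,(F(\sigma)-F(\mu_t))$ by $\theta$ and let $\theta\downarrow0$. For the second, integrate the pointwise inequality $q\log q-q\log p\ge q-p$. Putting $e^{-\|x\|}$ in place of $p$ in this pointwise inequality also gives

$$q\log q+\|x\|\,q+e^{-\|x\|}\ge0. \tag{6}$$

In particular, $q\log q$ has an integrable negative part when $q\in\mathcal P_2(\mathbb R^d)$.

**Test functions.** Eq. (4) remains valid for locally Lipschitz $\varphi$ with $\|\nabla\varphi(x)\|_*\le C(1+\|x\|)$ a.e. If $\varphi$ has compact support, mollify it. The gradients converge boundedly and Lebesgue-a.e., hence $\mu_r$-a.e. In general, multiply $\varphi$ by a smooth cutoff $\chi(x/n)$. The products are $O(1+\|x\|^2)$ and their gradients are $O(1+\|x\|)$, uniformly in $n$. Dominated convergence applies, since $W_2$-continuity bounds the second moments on bounded time intervals.

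**Textbook results.** Besides basic real analysis, we use two facts.

(a) Let $K$ be a probability density with $K(x)\le C(1+\|x\|)^{-d-1}$, and let $f\in L^1(\mathbb R^d)$. Then $\varepsilon^{-d}K(\cdot/\varepsilon)*f\to f$ in $L^1$ and a.e. as $\varepsilon\to0$ [9, Thms. 8.14 and 8.15].

(b) The gradient of a weakly differentiable function vanishes a.e. on the zero set of that function [10, Lemma 7.7].

### B.2. Proof of Thm. 4

**Proof** We may assume $\mathscr F(\mu_0)<\infty$, since otherwise the bound is trivial. Fix $T>0$. All times below lie in $[0,T]$. For $\varepsilon>0$, let $k$ be the probability density proportional to $e^{-\|x\|/\varepsilon}$, and put $p_t:=k*\mu_t>0$. The kernel $k$ is even and Lipschitz, and $\|\nabla k\|_*\le k/\varepsilon$ a.e.

**Step 1: the speed limit.** Test Eq. (4) with $k(x-\cdot)$. Since $\|w_t\|\le1$, the map $t\mapsto p_t(x)$ is Lipschitz, with $|\partial_tp_t(x)|\le p_t(x)/\varepsilon$ for a.e. $t$. The triangle inequality gives $p_t(x)\le e^{\|x-y\|/\varepsilon}p_t(y)$. Therefore

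$$|\log p_t(x)-\log p_s(y)|\le\frac{|t-s|+\|x-y\|}{\varepsilon}. \tag{7}$$

In particular, $\log p_t$ grows at most linearly, so the integrals in the next step converge absolutely.

**Step 2: comparison with a nearby time.** Define

$$J(t):=F(\mu_t)+\lambda\,\mathrm{Ent}(p_t),\qquad \varphi_t:=V_t+\lambda\,k*\log p_t.$$

By Asm 2 and Eq. (7), $\varphi_t$ is a valid test function. Apply Eq. (5) with $(\sigma,p,q)=(\mu_s,p_t,p_s)$, then the evenness of $k$, then Eq. (4). For $s$ and $t$ in either order, this gives

$$\begin{aligned}J(t)-J(s)&\le\int V_t\,\mathrm d(\mu_t-\mu_s)+\lambda\int(p_t-p_s)\log p_t\,\mathrm dx\\&=\int\varphi_t\,\mathrm d(\mu_t-\mu_s)=\int_s^t\!\!\int\langle\nabla\varphi_t,w_r\rangle\,\mathrm d\mu_r\,\mathrm dr.\end{aligned}$$

Asm 2, Eq. (7) and $\int\|\nabla k\|_*\,\mathrm dx\le1/\varepsilon$ show that

$$\sup_x\|\nabla\varphi_t(x)-\nabla\varphi_r(x)\|_*\le\frac L2W_2(\mu_t,\mu_r)+\frac{\lambda}{\varepsilon^2}|t-r|.$$

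The right-hand side tends to zero uniformly as $|t-r|\to0$. Hence the function

$$R(t):=J(t)-\int_0^t\!\!\int\langle\nabla\varphi_r,w_r\rangle\,\mathrm d\mu_r\,\mathrm dr$$

satisfies $R(t)-R(s)\le o(|t-s|)$, uniformly in $s$ and $t$. Exchanging $s$ and $t$ shows that $R'=0$ everywhere, so $R(T)=R(0)$.

For a.e. $r$, fact (b) gives $\lambda\nabla\mu_r=(g_r-\nabla V_r)\mu_r$. By Asm 2 and the integrability of $D$, it follows that $\int_0^T\!\int\|\nabla\mu_r\|_*\,\mathrm dx\,\mathrm dr<\infty$. We may thus write $\nabla\varphi_r=\nabla V_r+\lambda\,k*\big((k*\nabla\mu_r)/p_r\big)$. Moving the outer convolution onto $\mu_rw_r$ turns $R(T)=R(0)$ into

$$J(T)-J(0)=\int_0^T\!\Big(\int\langle\nabla V_r,w_r\rangle\,\mathrm d\mu_r+\lambda\int\langle k*\nabla\mu_r,w_r^\varepsilon\rangle\,\mathrm dx\Big)\mathrm dr, \tag{8}$$

where $w_r^\varepsilon:=\dfrac{k*(\mu_rw_r)}{k*\mu_r}$.

**Step 3: the limit $\varepsilon\to0$.** The field $w_r^\varepsilon$ is an average of values of $w_r$, so $\|w_r^\varepsilon\|\le1$. By (a), for a.e. $r$ we have $k*\nabla\mu_r\to\nabla\mu_r$ in $L^1$, and $w_r^\varepsilon\to w_r$ a.e. on $\{\mu_r>0\}$. Outside this set, $\nabla\mu_r=0$ a.e. by (b). The last spatial integral in Eq. (8) therefore tends to $\int\langle\nabla\mu_r,w_r\rangle\,\mathrm dx$. Its absolute value is at most $\int\|\nabla\mu_r\|_*\,\mathrm dx$, so dominated convergence applies in $r$.

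On the left-hand side, $\mathrm{Ent}(p_t)\to\mathrm{Ent}(\mu_t)$ for each $t$. Indeed, Jensen's inequality gives $\mathrm{Ent}(p_t)\le\mathrm{Ent}(\mu_t)$. The first moments of $p_t$ and $\mu_t$ differ by $O(\varepsilon)$, so (a) and Fatou's lemma, applied to Eq. (6) with $q=p_t$, give $\liminf\mathrm{Ent}(p_t)\ge\mathrm{Ent}(\mu_t)$.

Using Eq. (2), we conclude that for every $T>0$,

$$\mathcal E(T)-\mathcal E(0)=\int_0^T\!\!\int\langle g_r,w_r\rangle\,\mathrm d\mu_r\,\mathrm dr=-\int_0^TD(r)\,\mathrm dr. \tag{9}$$

**Step 4: comparison with the minimizer.** Choose the additive constant in $V_t$ so that $\nu_t=e^{-V_t/\lambda}$. Then $\lambda\nabla\log(\mu_t/\nu_t)=g_t$. Apply Eq. (5) again, now with $(\sigma,p,q)=(\mu^\star,\nu_t,\mu^\star)$. This is allowed because $V_t$ grows at most quadratically. The two terms $\int V_t\,\mathrm d\mu^\star$ cancel, and Asm. 3 and 4 give, for a.e. $t$,

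$$\mathcal E(t)\le\int V_t\,\mathrm d\mu_t+\lambda\,\mathrm{Ent}(\mu_t)=\lambda H(\mu_t|\nu_t)\le\frac1{2\zeta\lambda}\int\|g_t\|_*^2\,\mathrm d\mu_t\le\frac{D(t)^2}{2\zeta\lambda\kappa^2}.$$

If $\mathcal E(T)=0$, the claimed bound holds at time $T$. Otherwise, Eq. (9) shows that $\mathcal E$ is absolutely continuous and at least $\mathcal E(T)>0$ on $[0,T]$. Then $\sqrt{\mathcal E}$ is absolutely continuous there, with derivative $-D/(2\sqrt{\mathcal E})\le-\frac\kappa2\sqrt{2\zeta\lambda}$ a.e. Hence

$$0<\sqrt{\mathcal E(T)}\le\sqrt{\mathcal E(0)}-\frac\kappa2\sqrt{2\zeta\lambda}\;T.$$

Squaring proves the bound of Thm. 4. That bound vanishes for $T\ge t^\star$, and $\mathcal E\ge0$, so $\mathcal E(T)=0$ for all such $T$. ∎
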